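# Detection boundaries for unequal extreme value indices in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Models for multivariate heavy tails usually impose one extreme value index on all $p$ margins. This paper determines, up to logarithmic factors, how small a violation of this assumption can be detected from $n$ i.i.d. observations. The margins obey a second order condition with known exponent $\beta$ and known constant, and $\log p$ is at most a small power of $n$. Under the alternative, at least $s\le p/40$ indices deviate from any common value.

For weakly dependent margins, the passage from sparse to dense alternatives occurs at $s=p^{(1+\beta)/(1+2\beta)}$, rather than at $\sqrt p$ as it does for means. Polynomially below this point, a maximum of Hill estimators is rate optimal. Above it, products of exceedance counts detect smaller differences. If the level must hold under every copula, the dense boundary changes once $p$ exceeds $n^{2\beta/(1+\beta)}$. It then has infinitely many phases and never falls below the order $n^{-\beta/(1+\beta)}$. We construct tests that are valid under every copula and attain this boundary up to logarithmic factors.

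## 1 Introduction

Multivariate regular variation and many spatial models for extremes require all margins to have the same extreme value index. Pooling tail information across stations or assets rests on the same requirement. A test of it is informative only to the extent that it would have detected a violation, so it matters which violations can be detected at all.

Let $\boldsymbol X_1,\dots,\boldsymbol X_n$ be i.i.d. copies of $(X^{(1)},\dots,X^{(p)})$, whose margins $F_j$ have extreme value indices $\gamma_j>0$. The hypothesis of interest is
$$H_0^*:\ \gamma_1=\dots=\gamma_p .$$
For fixed $p$, Wald-type tests are available (Kinsvater et al., 2016; Daouia et al., 2024). Chen and Zhou (2024) opened the high-dimensional problem. They calibrate a maximum of Hill estimators when the bias of every estimator is negligible. Their work leaves three questions. Is the maximum the best statistic? Can a large $p$ make the problem easier? What does validity under unknown tail dependence cost?

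We answer these questions in the minimax sense. Throughout, the second order term is bounded by a known multiple of the $\beta$-th power of the tail probability. Put
$$\tau=\frac{\beta}{1+2\beta},\qquad \nu=\frac{\beta}{1+\beta},$$
so that $n^{-\tau}$ is the best rate for estimating one index (Hall and Welsh, 1984). Assume that $\log p=o(n^{\tau/2})$. Under the alternative, at least $s\le p/40$ indices differ from any common value by a relative amount $\varepsilon$, and the others are unrestricted. For alternatives with independent or weakly dependent margins, the results are as follows.

1. If $s$ is polynomially smaller than $p^{1-\tau}$, the smallest detectable $\varepsilon$ is of order $(\log p/n)^{\tau}$. A suitably tuned maximum of Hill estimators attains it.
2. If $s\ge p^{1-\tau}$ and the dependence is known to be weak, the boundary is $(p/s)^{1/2}(n\sqrt p)^{-\tau}$, up to logarithmic factors. It can lie far below the accuracy with which any single index can be estimated.
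3. If the level must hold under every copula, the boundary is, up to logarithmic factors,
$$\inf_{m=2,4,6,\dots}(p/s)^{1/m}\max\{(np^{1/m})^{-\tau},\,n^{-\nu}\}.$$

The theorems also cover stronger dependence, through an effective dimension.

The first two statements differ from the theory for means, where the transition is at $s=\sqrt p$ (Ingster, 1997; Donoho and Jin, 2004; Collier et al., 2017). With $k$ upper order statistics, a sum of squared deviations has signal $s\varepsilon^2$ and noise $\sqrt p/k$. It also collects a squared bias $p(k/n)^{2\beta}$ from the margins that do *not* deviate. Balancing these terms gives the second statement. The main work is to prove that no other test escapes this bias.

Minimax theory for a single index is well developed (Drees, 2001; Carpentier and Kim, 2015; Boucheron and Thomas, 2015). Recent work on high-dimensional extremes treats clustering of indices (Chen et al., 2025) and tail dependence functions (Bücher et al., 2026). Sharp Gaussian approximations (Chernozhukov et al., 2026) bear on the calibration of maxima, but not on their optimality. To our knowledge, no detection boundary for $H_0^*$ with growing $p$ was known.

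Outside extremes, the closest problems are multichannel nonparametric detection (Ingster and Lepski, 2003), where inactive channels are pure noise, and tolerant testing (Ingster, 2001; Kania et al., 2025), where the null hypothesis is a ball of given radius. Here every margin carries an unknown bias function, whose size depends on the threshold that the test uses. The sources of our techniques are credited where they are used.

Section 2 states the detection boundaries and Section 3 gives the tests. All proofs are in the Supplementary Material.

We fix $\beta>0$, $L>0$ and $\alpha\in(0,1/4]$, and write $\Lambda=\log(np)$ and $e_n=(\log p/n)^\tau$. Positive constants $c,C$ may change between occurrences. They depend only on $\beta,L,\alpha$, and on $\iota$ where it appears. The relation $a\asymp b$ means that $cb\le a\le Cb$ for large $n$.

## 2 Detection boundaries for $H_0^*$

Write $\bar F_j=1-F_j$. The margins satisfy a uniform second order condition, with second order parameter $-\beta$.

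**(A)** Each $F_j$ is continuous, $\bar F_j>0$ and $\bar F_j(0)>1/4$. Whenever $\bar F_j(t)\le1/4$,
$$\sup_{x\ge1}\left|\frac{\bar F_j(tx)}{\bar F_j(t)}x^{1/\gamma_j}-1\right|\le L\bar F_j(t)^\beta .$$

To measure dependence, let $V^{(j)}=\bar F_j(X^{(j)})$ and
$$\chi_{jl}(q)=q^{-1}\sup_{0\le u,v\le q}\left|\Pr(V^{(j)}\le u,V^{(l)}\le v)-uv\right|\in[0,1].$$
As $q\to0$, this converges to the tail dependence coefficient whenever the latter exists.

**(B)** For all $q\in(0,1]$, $\ p^{-2}\sum_{j,l}\chi_{jl}(q)^2\le1/d$.

The number $d$ is an effective dimension. Every copula satisfies (B) with $d=1$, and independence gives $d=p$. Bounded row sums of $\chi_{jl}(q)^2$, the analogue of the sparsity condition of Chen and Zhou (2024), give $d\asymp p$.

**(C)** As $n\to\infty$, the sequences $p,s,d$ satisfy $\log p=o(n^{\tau/2})$, $1\le s\le p/40$ and $1\le d\le p$, with $s$ an integer.

When the second order terms are of exact order $\bar F_j(t)^\beta$, the conditions of Chen and Zhou (2024) force $\log p=o(n^{\beta/(3+5\beta)})$. Condition (C) covers that range.

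Let $\mathcal P_0^*$ consist of all laws satisfying (A) and $H_0^*$, and let $\mathcal P_0^\circ$ consist of those that also satisfy (B). Let $\mathcal P_1(\varepsilon)$ consist of all laws satisfying (A), (B) and
$$\#\{j:|\log(\gamma_j/\gamma)|\ge\varepsilon\}\ge s\qquad\text{for every }\gamma>0 .$$
Define $\varepsilon^\circ$ as the infimum of those $\varepsilon$ for which some test has level $\alpha$ on $\mathcal P_0^\circ$ and power at least $1-\alpha$ on $\mathcal P_1(\varepsilon)$. Define $\varepsilon^*$ in the same way with $\mathcal P_0^*$. Clearly $\varepsilon^\circ\le\varepsilon^*$.

### 2.1 Boundary under a known bound on dependence

Put
$$r^\circ=\min\{n^{-\tau},\ (p/s)^{1/2}(n\sqrt d)^{-\tau}\}.$$

**Theorem 1.** *Assume (C). For large $n$,*
$$c\Lambda^{-2}r^\circ\le\varepsilon^\circ\le C\Lambda^{\tau}r^\circ .$$
*Moreover, for each fixed $\iota>0$:*

*(i) if $s\le p^{1-\tau-\iota}$, then $\varepsilon^\circ\asymp(\log p/n)^\tau$;*

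*(ii) if $s/p\ge\iota d^{-\tau+\iota}$ and $d\le n^{4\beta-\iota}$, then $\varepsilon^\circ\asymp(p/s)^{1/2}(n\sqrt d)^{-\tau}$.*

For example, let $\beta=1$, as for Fréchet margins. By part (i), detecting $p^{0.66}$ deviating indices requires the same order of separation as detecting a single one, even if the margins are known to be independent.

The lower bound matches moments of two priors, as in Lepski et al. (1999) and Cai and Low (2011). The difficulty is that the nuisance parameter is a function, and it cannot imitate a change of index far in the tail. We split the likelihood ratio into products indexed by several dyadic tail levels. Each product can be reproduced by a signed mixture of admissible biases, or it can be left unmatched. A weighted geometric mean of the two costs does not depend on the levels, and its weight produces the exponent $1-\tau$. This resembles the three-lines argument of Polyanskiy et al. (2017) for population recovery.

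### 2.2 Boundary under general dependence

For even $m\ge2$, put
$$r_m=(p/s)^{1/m}\max\{(nd^{1/m})^{-\tau},\ n^{-\nu}\},\qquad r^*=\inf_{m=2,4,\dots}r_m .$$

**Theorem 2.** *Assume (C). For large $n$,*
$$c\max\{\Lambda^{-2}r^*,\,n^{-\nu}\}\le\varepsilon^*\le C\Lambda^{3/2}r^* .$$
*Moreover, for each fixed $\iota>0$:*

*(i) if $s\le p^{1-\tau-\iota}$, then $\varepsilon^*\asymp(\log p/n)^\tau$;*

*(ii) if $s/p\ge\iota d^{-\tau+\iota}$ and $d\le n^{2\nu}$, then $\varepsilon^*\asymp(p/s)^{1/2}(n\sqrt d)^{-\tau}$;*

*(iii) if $s\ge\iota p$ and $d\ge n^{2\nu}$, then $\varepsilon^*\asymp n^{-\nu}$.*

The second term in the maximum defining $r_m$ is the larger one exactly when $d\ge n^{m\nu}$. Hence $r^*=r^\circ$ for $d\le n^{2\nu}$. In that range, validity under every copula costs at most a logarithmic factor.

For larger $d$, the cost can be polynomial, even when the alternative has independent margins. A common shock of probability $c/n$ is unlikely to be observed, yet it can equalize indices that differ by order $n^{-\nu}$. This is a quantitative form of the phenomenon of Bahadur and Savage (1956).

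*Remark 1.* If $d=n^{m\nu}$ with $m$ even and $s/p>d^{-\tau}$, then $r^*=(p/s)^{1/m}n^{-\nu}$, and the infimum is attained only at this $m$. Every even order therefore governs some part of the boundary.

## 3 Tests attaining the boundaries

### 3.1 The maximum test

Let $k_0=\lceil n^{2\tau}(\log p)^{1-2\tau}\rceil$. From the order statistics of the first $n'$ observations, form the estimators of Hill (1975) and Weissman (1978),
$$\hat\gamma_j=\frac1{k_0}\sum_{i=1}^{k_0}\log\frac{X^{(j)}_{n'-i+1,n'}}{X^{(j)}_{n'-k_0,n'}},\qquad \hat t_j(q)=X^{(j)}_{n'-k_0,n'}\left(\frac{k_0}{n'q}\right)^{\hat\gamma_j}.$$
Any test below accepts if its statistic is undefined. With $n'=n$ and $\bar\gamma=p^{-1}\sum_j\hat\gamma_j$, the statistic of Chen and Zhou (2024) is
$$\boldsymbol T_*=\max_j\sqrt{k_0}\,|\hat\gamma_j/\bar\gamma-1|.$$

**Theorem 3.** *Assume (C). For a suitable constant $C_1$ and large $n$, the test that rejects when $\boldsymbol T_*>C_1\sqrt{\log p}$ has level $\alpha/4$ on $\mathcal P_0^*$. Its power is at least $1-\alpha/4$ on $\mathcal P_1(Ce_n)$.*

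### 3.2 The product tests

Choose an even $m$ with $2\le m\le2\lceil\log p\rceil$, a number $\delta\in(0,\alpha/8]$, and a tail probability
$$q\in\mathcal Q=[(np)^{-1},\,n^{-1/(1+2\beta)}].$$
Put $N=\lfloor n/(2m+2)\rfloor$, $b=2LN(2q)^{1+\beta}$ and $K=200\delta^{-3}$.

(I). Compute $\hat t_j=\hat t_j(q)$ with $n'=\lfloor n/2\rfloor$. From the remaining observations, take disjoint groups $\mathcal B_0,\dots,\mathcal B_m$ of size $N$.

(II). For $\gamma\ge0$, define the scores
$$Y_i^{(j)}(\gamma)=2\,\mathcal I(X_i^{(j)}>2^\gamma\hat t_j)-\mathcal I(X_i^{(j)}>\hat t_j),$$
where $\mathcal I$ denotes an indicator. Let $\tilde\gamma$ be the smallest $\gamma\ge0$ for which $\sum_{i\in\mathcal B_0}\sum_jY_i^{(j)}(\gamma)\le0$.

(III). With the scores evaluated at $\tilde\gamma$, compute
$$T=\frac1p\sum_{j}\prod_{a=1}^m\sum_{i\in\mathcal B_a}Y_i^{(j)},\qquad W=\frac1{p^2}\sum_{j,l}\prod_{a=1}^m\sum_{i\in\mathcal B_a}Y_i^{(j)}Y_i^{(l)} .$$

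(IV). The *general test* rejects if $T>\{K(W^{1/m}+m+b^2)\}^{m/2}$. The *restricted test* rejects if $T>\{K(Nqd^{-1/m}+b^2)\}^{m/2}$.

The statistic $T$ is a sample-split analogue of the U-statistics of Chen and Qin (2010) and He et al. (2021). In the critical value, $b^2$ absorbs the bias, $W$ measures the dependence visible in the sample, and $m$ allows for unobserved shocks.

### 3.3 Size and power analysis

**Theorem 4.** *Assume (C). The following hold for large $n$, uniformly in $m,q,\delta$.*

*(i) The general test has level $\alpha$ on $\mathcal P_0^*$, and the restricted test has level $\alpha$ on $\mathcal P_0^\circ$.*

*(ii) The general test has power at least $1-\alpha$ on $\mathcal P_1(\varepsilon)$ if $N\ge1600\delta^{-4}$ and*
$$C\delta^{-2}m^{3/2}(p/s)^{1/m}\left\{q^\beta+(nq)^{-1/2}d^{-1/(2m)}+(nq)^{-1}\right\}\le\varepsilon\le1.\tag{1}$$
*The same holds for the restricted test, with $(nq)^{-1}$ omitted.*

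Up to a constant factor, (1) is optimized by
$$q_m=\max\{(nd^{1/m})^{-1/(1+2\beta)},\ n^{-1/(1+\beta)}\}.$$
For the restricted test we take $m=2$ and $q=(n\sqrt d)^{-1/(1+2\beta)}$. If $d>n^{4\beta}$, this gives $nq<1$. The test then uses thresholds with fewer than one nominal exceedance per margin.

Neither $s$ nor $d$ needs to be known. Consider the $J$ pairs $(m,q)$ with $m$ as above and $q=2^{-i}n^{-1/(1+2\beta)}\ge1/n$, for $i=0,1,\dots$. The *combined test* rejects if the maximum test rejects, or if one of these $J$ general tests rejects with $\delta=\alpha/(16J)$.

**Theorem 5.** *Assume (C) and $\log p\le n^{1/10}$. For large $n$, the combined test has level $\alpha$ on $\mathcal P_0^*$ and power at least $1-\alpha$ on $\mathcal P_1(\Lambda^6r^*)$.*

*Remark 2.* All these tests use $\beta$ and $L$. Their constants are conservative and have not been tuned for small samples. Outside the numbered cases of Theorems 1 and 2, we do not determine the exact logarithmic factors.

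# Supplementary Material

## A Proofs for Section 3

### A.1 A preliminary lemma

**Lemma S1.** *Assume (A), (C) and $n/3\le n'\le n$. For large $n$, with probability at least $1-\alpha/4$, for all $j$ and all $q\in\mathcal Q$,*
$$|\log(\hat\gamma_j/\gamma_j)|\le C_0e_n,\qquad q/2\le\bar F_j(\hat t_j(q))\le2q .$$

*Proof.* Let $V^{(j)}_{(i)}=\bar F_j(X^{(j)}_{n'-i+1,n'})$. By Rényi's representation,
$$E_j=k_0^{-1}\sum_{i\le k_0}\log\big(V^{(j)}_{(k_0+1)}/V^{(j)}_{(i)}\big)$$
is distributed as the mean of $k_0$ independent standard exponential variables. Note that $\log p/k_0\le e_n^2\to0$. Bernstein's inequalities for exponential and binomial variables, with a union bound, give
$$\max_j\left\{|E_j-1|+|n'V^{(j)}_{(k_0+1)}/k_0-1|\right\}\le Ce_n$$
with probability at least $1-\alpha/4$.

On this event, (A) applies at $t=X^{(j)}_{n'-k_0,n'}$, and its right side is at most $Ce_n$. Taking logarithms in (A) gives $|\hat\gamma_j/\gamma_j-E_j|\le Ce_n$, which proves the first claim. Since $1\le k_0/(n'q)\le np$, another use of (A) gives
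$$\frac{\bar F_j(\hat t_j(q))}{q}=\{1+O(e_n)\}\left(\frac{n'q}{k_0}\right)^{\hat\gamma_j/\gamma_j-1}=1+O(\Lambda e_n).$$
Finally, $\Lambda e_n\to0$ by (C). ∎

### A.2 Proof of Theorem 3

Take $C_1=6C_0$, and note that $\sqrt{\log p}\le\sqrt{k_0}\,e_n\le2\sqrt{\log p}$. Work on the event of Lemma S1.

Under $H_0^*$, we have $|\hat\gamma_j/\bar\gamma-1|\le3C_0e_n$ for all $j$, so the test accepts. Conversely, acceptance implies $|\log(\gamma_j/\bar\gamma)|\le(C_0+2C_1)e_n$ for all $j$. This is impossible in $\mathcal P_1(14C_0e_n)$. ∎

### A.3 Proof of Theorem 4

Condition on the first $\lfloor n/2\rfloor$ observations, and suppose that the event of Lemma S1 holds. We show that each conditional error probability is at most $4\delta$. This suffices, since $\alpha/4+4\delta\le\alpha$.

Put $k=Nq$ and $q_j=\bar F_j(\hat t_j)\in[q/2,2q]$. The scores are bounded by one. For a given $\gamma\ge0$, define
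$$\mu_j=N\,\mathbb EY^{(j)},\qquad\Gamma_{jl}=N\,\mathbb EY^{(j)}Y^{(l)},\qquad\Sigma=\Gamma-\mu\mu^\top/N .$$
Let $\|\cdot\|$ be the $L^m$ norm for the uniform probability measure on indices, or on pairs of indices. Set
$$x=\|\mu\|^2,\qquad\sigma=\|\Sigma\|,\qquad v=\|\Gamma\|.$$

Entrywise products of positive semidefinite matrices are positive semidefinite, so their entries have a nonnegative sum. Expanding $\sum_{j,l}(\Sigma_{jl}+\mu_j\mu_l/N)^m$ thus gives $\sigma\le v$. The triangle inequality gives $v\le\sigma+x/N$.

By (A),
$$|\mu_j-Nq_j\omega_j|\le b,\qquad\text{where }\omega_j=2^{1-\gamma/\gamma_j}-1.\tag{S1}$$
Each score is a combination of two indicators, so $|\Sigma_{jl}|\le18k\chi_{jl}(2q)$. Under (B), therefore,
$$\sigma\le18kd^{-1/m}.\tag{S2}$$

**Step 1: moments.** Condition also on $\mathcal B_0$, and evaluate all quantities at $\tilde\gamma$. Independence of the groups gives
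$$\mathbb ET=x^{m/2},\qquad\mathbb ET^2=\|\mu\mu^\top+\Sigma\|^m\le(x+\sigma)^m,\qquad\mathbb EW=v^m.\tag{S3}$$

For $\mathbf i\in\mathcal B_1\times\dots\times\mathcal B_m$, put $Z_{\mathbf i}=p^{-1}\sum_j\prod_aY^{(j)}_{i_a}$. Then $W=\sum_{\mathbf i}Z_{\mathbf i}^2\ge0$. If $\mathbf i'$ differs from $\mathbf i$ in exactly $r$ places, then
$$\mathbb E(Z_{\mathbf i'}^2\mid\boldsymbol X_{i_1},\dots,\boldsymbol X_{i_m})\le p^{-2}\sum_{j,l}|\Gamma_{jl}/N|^r\le(v/N)^r .$$
There are at most $\binom mrN^r$ such $\mathbf i'$. Hence $\mathbb EW^2\le v^m(1+v)^m$.

If $v\ge4m/\delta$, it follows that $\operatorname{Var}W\le2mv^{2m-1}$. Chebyshev's inequality then gives $\Pr(W<v^m/4)\le\delta$. Whatever the value of $v$, we conclude that with probability at least $1-\delta$,
$$\sigma\le v\le2W^{1/m}+4m/\delta.\tag{S4}$$

**Step 2: the pooled estimator.** We now average over $\mathcal B_0$. The function
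$$\Psi(\gamma)=p^{-1}\sum_{i\in\mathcal B_0}\sum_jY_i^{(j)}(\gamma)$$
is nonincreasing and right-continuous. Its mean is $\bar\mu(\gamma)=p^{-1}\sum_j\mu_j(\gamma)$, and its variance is $p^{-2}\sum_{j,l}\Sigma_{jl}(\gamma)\le\sigma(\gamma)$. Define the sets
$$G_\pm=\{\gamma\ge0:\pm\bar\mu(\gamma)>(\sigma(\gamma)/\delta)^{1/2}\}.$$

For $\gamma\in G_+$, Chebyshev's inequality gives $\Pr(\tilde\gamma\le\gamma)=\Pr(\Psi(\gamma)\le0)\le\delta$. For $\gamma\in G_-$, we have $\gamma>0$, and $\Psi$ is almost surely continuous at $\gamma$. Thus $\Pr(\tilde\gamma\ge\gamma)\le\Pr(\Psi(\gamma)\ge0)\le\delta$.

Each of these two families of events is nested, so $\Pr(\tilde\gamma\in G_\pm)\le\delta$. With probability at least $1-2\delta$, therefore,
$$\bar\mu(\tilde\gamma)^2\le\sigma(\tilde\gamma)/\delta.\tag{S5}$$

**Step 3: level.** Under $H_0^*$, all $\omega_j$ equal some $\omega$. By (S1), $k|\omega|/2\le|\bar\mu|+b$, and hence
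$$|\mu_j|\le2k|\omega|+b\le4|\bar\mu|+5b.$$
On the event (S5), this gives $x+\sigma\le50(\sigma+b^2)/\delta$. By (S3) and Markov's inequality, with probability at least $1-3\delta$,
$$|T|^{2/m}\le50\delta^{-2}(\sigma+b^2).$$
Together with (S4), this shows that the general test rejects with probability at most $4\delta$. Together with (S2), it shows the same for the restricted test.

**Step 4: power.** Consider a law in $\mathcal P_1(\varepsilon)$, with $\varepsilon\le1$. For every $\gamma\ge0$, at least $s$ indices have $|\omega_j|\ge\varepsilon/3$. By (S1),
$$\sqrt x\ge k\varepsilon(s/p)^{1/m}/6-b .$$
Since $k\ge nq/(6m)$, conditions (1) and (S2) imply that
$$x\ge8Km(\sigma+1+b^2)/\delta.$$

By (S3), $\operatorname{Var}T\le2m\sigma x^{m-1}$. Hence $T\ge x^{m/2}/2\ge(x/2)^{m/2}$, except with probability at most $8m\sigma/x\le\delta$. By Markov's inequality, $W^{1/m}\le(\sigma+x/N)/\delta$, except with probability at most $\delta$. As $N\ge8K/\delta$, the latter bound gives
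$$K(W^{1/m}+m+b^2)\le x/4.$$
So the general test rejects.

For the restricted test, (1) without its last term gives $x\ge8Km(18kd^{-1/m}+b^2)/\delta$. The same lower bound on $T$ then implies rejection. ∎

### A.4 Proof of Theorem 5

For $q\in[q_m/2,q_m]$, the left side of (1) is at most $C\delta^{-2}m^{3/2}r_m$. For $m\ge\log p$, we have $e^{-\tau}n^{-\tau}\le r_m\le en^{-\tau}$. Therefore
$$\min\{r_m:m\le2\lceil\log p\rceil\}\le Cr^*.\tag{S6}$$

All product tests use the same event from Lemma S1. By the conditional bounds of Section A.3, the level is at most $\alpha/4+\alpha/4+4J\delta\le\alpha$.

Since $J\le C\Lambda^2$ and $\Lambda^9=o(n)$, the condition $N\ge1600\delta^{-4}$ holds for large $n$. For some pair $(m,q)$ in the grid, the left side of (1) is at most $C\Lambda^{11/2}r^*\le\Lambda^6r^*$. Apply Theorem 4 if $\Lambda^6r^*\le1$, and Theorem 3 otherwise. ∎

## B Proofs of Theorems 1 and 2

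### B.1 Upper bounds

Theorem 3 gives $\varepsilon^\circ\le\varepsilon^*\le Ce_n$. Now apply Theorem 4 with $\delta=\alpha/8$ and the choices of $q$ in Section 3.3. For even $m\le2\lceil\log p\rceil$, it gives
$$\varepsilon^\circ\le C(p/s)^{1/2}(n\sqrt d)^{-\tau},\qquad\varepsilon^*\le Cm^{3/2}r_m .$$
If either right side exceeds one, that bound follows from Theorem 3 instead. With (S6), these inequalities prove all the stated upper bounds.

### B.2 Preliminary lemmas for the lower bounds

Identify a function $g\ge-1$ in $L^2(0,1)$, with $\int g=0$, with the law of a variable $X$ for which $1/X$ has density $1+g$. Thus $g=0$ is the standard Pareto law.

Let $\kappa\le10^{-4}$ be a small constant depending only on $\beta$ and $L$. The constants $C$ in the proofs of Lemmas S2 and S4(a) do not depend on $\kappa$.

Given integers $P\ge1$ and $M\ge2$, and $h\in(0,1)$, put
$$u_i=2^{-i}h,\qquad I=\lceil2\log_2(nP)\rceil+2M,\qquad R=\{M/(nh)\}^{1/2},\qquad\varrho=h^\beta/R .$$

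We use two families of margins. The first consists of admissible biases. An *$i$-atom* is a function $\phi$ with $|\phi|\le1$ and $\int\phi=0$, which vanishes on $(u_i,1)$ and is constant on $(0,u_{i+1}]$. Let $\mathcal K$ be the convex hull of the functions $\kappa u_i^\beta\phi$, where $0\le i<I$ and $\phi$ is an $i$-atom. The set $\mathcal K$ is symmetric.

The second family changes the index. A *pattern* is a step function $a:(0,1)\to[-1,1]$ that vanishes on $(h,1)$ and is constant on $(0,h_a]$, for some $0<h_a\le h$. Define
$$A(u)=\int_u^1\frac{a(t)}t\,dt,\qquad1+g_{a,z}=(1+za)e^{-zA}.$$
For complex $z$ with $|z|\le1/4$, direct integration gives
$$\int_0^u(1+g_{a,z})=ue^{-zA(u)},\qquad\|g_{a,z}\|_2^2\le C|z|^2h.\tag{S7}$$
The second relation uses $|g_{a,z}|\le|z|(1+|A|)e^{|zA|}$ and $|A(u)|\le\log(h/u)$ on $(0,h]$.

Finally, put $a_1=\mathcal I_{(0,h]}$, $u_*=n^{-1/(1+\beta)}$ and $z_*=\kappa u_*^\beta=\kappa n^{-\nu}$. When $u_*\le h$, define
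$$\mathcal N_*=\mathcal K\cup\{g_{a_1,z}:-z_*\le z\le z_*\}.$$

**Lemma S2.**

*(a) Every $g\in\mathcal K$ satisfies (A) with index one.*

*(b) For real $z$ with $|z|\le\kappa h_a^\beta$, the margin $g_{a,z}$ satisfies (A) with index $1/\{1+za(0+)\}$.*

*(c) Suppose that all margins of a law $F$ lie in $\mathcal N_*$. Then there is $\tilde F\in\mathcal P_0^*$ such that $F^{\otimes n}$ and $\tilde F^{\otimes n}$ are within $5\kappa$ in total variation.*

*Proof.* We use the following criterion. Suppose that $\bar F(1/u)=G(u)=\int_0^uf$ for $u\le1$, where
$$f(u)=c_1u^ye^{\psi(u)},\qquad y>-1,\qquad|\psi(u)|\le C\kappa u^\beta ,$$
for some $c_1>0$. Suppose also that $G(u)\ge u/3$ for $u=1$, and whenever $\psi$ does not vanish on $(0,u]$. Then $G(u)=c_1(1+y)^{-1}u^{1+y}e^{\bar\psi(u)}$, with $|\bar\psi(u)|\le\sup_{(0,u]}|\psi|$. With index $1/(1+y)$, the left side of (A) at $t=1/u$ is thus at most $C\kappa G(u)^\beta$. So (A) holds for small $\kappa$.

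(a) The generators of $\mathcal K$ satisfy $|g|\le\kappa$ and $|g(u)-g(0+)|\le2\kappa(2u)^\beta$. So do their convex combinations. The criterion applies with $y=0$.

(b) Take $y=za(0+)$, with $\psi=0$ on $(0,h_a]$. For $u>h_a$,
$$|\psi(u)|\le C|z|\{1+\log(u/h_a)\}\le C\kappa u^\beta,\qquad|zA(u)|\le\kappa h_a^\beta\log(1/h_a)\le\kappa/\beta .$$
By (S7), the criterion applies.

(c) Let $f_j$ be the density of $1/X^{(j)}$. Let $z_j$ be its parameter $z$, with $z_j=0$ for a margin in $\mathcal K$. Put
$$\tilde f_j(u)=f_j(u)\min(u/u_*,1)^{-z_*-z_j}\ge f_j(u).$$
Since $z_*\log(1/u_*)\le\kappa/\beta$, we have $\tilde f_j\ge1/2$, and $f_j(u)\le2(u/u_*)^{z_j}$ on $(0,u_*]$. Hence
$$\int(\tilde f_j-f_j)\le2u_*\left(\frac1{1-z_*}-\frac1{1+z_*}\right)\le5z_*u_*=\frac{5\kappa}n=:w .$$

Let $Q_j$ be the law under which $1/X$ has density $(\tilde f_j-f_j)/w$ on $(0,1)$, with the remaining mass of $X$ spread uniformly over $(0,1)$. Set
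$$\tilde F=\frac{F+w\,Q_1\otimes\dots\otimes Q_p}{1+w}.$$
The distance between the two sample laws is at most $nw=5\kappa$.

The $j$-th margin of $\tilde F$ satisfies the criterion with $f=\tilde f_j/(1+w)$ and $y=-z_*$. Indeed, the function $\psi$ of $f_j$ changes by $(z_*+z_j)\log_+(u/u_*)\le2\kappa u^\beta/\beta$. All margins of $\tilde F$ therefore have index $1/(1-z_*)$. ∎

Let $\mathcal L(g)=\prod_{t=1}^n\{1+g(v_t)\}\in L^2((0,1)^n)$ be the likelihood of one margin. For a set $\mathcal N$ of margins containing $0$, define the seminorm
$$[f]_{\mathcal N}=\inf_\lambda\left\{|\lambda|+\sqrt P\,\Big\|f-\int\mathcal L\,d\lambda\Big\|_2\right\}.$$
Here $\lambda$ ranges over finitely supported signed measures on $\mathcal N$ of total mass zero, and $|\lambda|$ is the total variation norm. From now on, $\delta_g$ denotes the point mass at $g$, and $\eta=20s/p\le1/2$.

**Lemma S3.** *Let $D\le\min(s,p/d)$ be a positive integer, and let $P=\lfloor p/D\rfloor$. Let $\pi_0$ and $\pi_1$ be finitely supported probability measures on margins satisfying (A), each with mass at least $1/3$ at $0$. Suppose that $\pi_0$ is supported on $\mathcal N$, that $\pi_1$ has mass at least $\eta/2$ at each of $g_{a_1,\pm\varepsilon}$, and that*
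$$\left[\int\mathcal L\,d(\pi_1-\pi_0)\right]_{\mathcal N}<\frac1{100}.$$
*If every member of $\mathcal N$ satisfies (A) with index one, then $\varepsilon^\circ\ge\varepsilon$. If $\mathcal N=\mathcal N_*$, then $\varepsilon^*\ge\varepsilon$.*

*Proof.* Choose $\lambda=\lambda^+-\lambda^-$ for which the expression defining the seminorm is below $1/100$. Put
$$\pi_0'=\pi_0+\lambda^+-|\lambda^+|\delta_0,\qquad\pi_1'=\pi_1+\lambda^--|\lambda^-|\delta_0 .$$
These are probability measures. The densities $f_i=\int\mathcal L\,d\pi_i'$ satisfy $f_0\ge1/4$ and $P\|f_1-f_0\|_2^2\le10^{-4}$. Their chi-square divergence is thus at most $4\cdot10^{-4}/P$. Consequently, their $P$-fold products are within $0.02$ in total variation.

Draw $P$ margins independently from $\pi_i'$, and take independent variables with these margins. Repeat each variable $D$ times, and append $p-PD$ independent standard Pareto variables. The resulting law satisfies (A). It also satisfies (B), since $\sum_{j,l}\chi_{jl}(q)^2\le pD$.

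Under $\pi_0'$, this law lies in $\mathcal P_0^\circ$ in the first case. In the second case, Lemma S2(c) applies to it.

Under $\pi_1'$, the number of draws equal to $g_{a_1,\varepsilon}$ is binomial with mean at least $9.75s/D$, because $p/D\ge40$. By Chernoff's bound, it is below $s/D$ with probability at most $0.02$. The same holds for $g_{a_1,-\varepsilon}$. The logarithms of the two indices $1/(1\pm\varepsilon)$ differ by at least $2\varepsilon$. So the law lies in $\mathcal P_1(\varepsilon)$ with probability at least $0.96$.

A test with both errors at most $1/4$ would therefore reject with probability at least $0.72$ under one mixture, and at most $1/4+5\kappa$ under the other. This contradicts the total variation bound. ∎

The next lemma is the core of the argument. For $\theta\in[\tau,1/2)$, put
$$S_\theta=\sum_{i=0}^{I-1}2^{-i(1+2\beta)(\theta-\tau)}.$$
Then $S_\tau=I$, while $S_\theta$ is bounded for each fixed $\theta>\tau$.

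**Lemma S4.** *Assume that*
$$\varrho\le1,\qquad RI\le1,\qquad(\varrho/e)^M\le P^{-1/2}.\tag{S8}$$
*There are functions $H_m(a)$, with $H_0=1$ and $H_2$ a quadratic form in $a$, such that the following hold for large $n$, every pattern $a$ and $1\le m\le M$.*

*(a) For real $z$ with $|z|\le\kappa h^\beta$,*
$$\sqrt P\,\Big\|\mathcal L(g_{a,z})-\sum_{l=0}^Mz^lH_l(a)\Big\|_2\le10^{-3}.$$

*(b) If $\mathcal N\supseteq\mathcal K$ and $\theta\in[\tau,1/2)$, then*
$$[H_m(a)]_{\mathcal N}\le P^\theta\left(\frac{CS_\theta M\varrho^{2\theta}}{mh^\beta}\right)^m.$$

*(c) If $u_*\le h$, then $[H_m(a_1)]_{\mathcal N_*}\le(CMn^\nu)^m$.*

*Proof.* Let $g^{[i]}$ be obtained from $g$ by replacing its values on $(0,u_i]$ with their average. This is an orthogonal projection. Define $H_m(a)$ as the coefficient of $z^m$ in $\mathcal L(g_{a,z}^{[I]})$. Since
$$g_{a,z}=z(a-A)+z^2(A^2/2-aA)+\cdots,$$
the coefficient $H_2$ is a quadratic form in $a$.

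**Proof of (a).** For functions with zero integral, $\langle\mathcal L(g),\mathcal L(g')\rangle=(1+\langle g,g'\rangle)^n$. By (S7), $\|\mathcal L(g_{a,z}^{[I]})\|_2\le e^{CM}$ on the circle $|z|=R\le1/4$. Cauchy's estimate gives $\|H_m(a)\|_2\le e^{CM}R^{-m}$ for all $m$.

For $|z|\le\kappa h^\beta=\kappa\varrho R$ and small $\kappa$, the terms of degree above $M$ therefore have total norm at most
$$2e^{CM}(\kappa\varrho)^{M+1}\le2\kappa(\varrho/e)^M\le2\kappa P^{-1/2}.$$

It remains to remove the projection. For $g=g_{a,z}$, the bound $|z|I\le1$ gives
$$\|g-g^{[I]}\|_2^2\le4\int_0^{u_I}(h/u)^{2|z|}du\le Cu_I.$$
Also $n\|g\|_2^2\le M$. Thus
$$\|\mathcal L(g)-\mathcal L(g^{[I]})\|_2^2=(1+\|g\|_2^2)^n-(1+\|g^{[I]}\|_2^2)^n\le Cnu_Ie^M\le\frac C{nP}.$$
This proves (a).

**Extracting one degree.** For $1\le m\le M$, there is a finitely supported signed measure $\lambda_m$ on $[-1,1]$ such that
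$$\int t^l\,d\lambda_m(t)=\mathcal I(l=m)\quad(0\le l\le M),\qquad|\lambda_m|\le(eM/m)^m.\tag{S9}$$
To see this, take a polynomial of degree at most $M$ that is bounded by one on $[-1,1]$. By Bernstein's inequality on ellipses, it is bounded by $(r+\sqrt{1+r^2})^M\le e^{Mr}$ on the disc of radius $r$. Cauchy's estimate at $r=m/M$ bounds its $m$-th coefficient by $(eM/m)^m$. The Hahn–Banach and Carathéodory theorems now give (S9).

**Proof of (c).** Integrate the expansion in (a), with $z=tz_*$, against $\lambda_m$. This gives $z_*^m[H_m(a_1)]_{\mathcal N_*}\le2|\lambda_m|$, and (c) follows.

**Proof of (b).** For functions with zero integral, define the symmetric multilinear forms
$$J_l(\phi_1,\dots,\phi_l)=\frac1{l!}\sum_{t_1,\dots,t_l\text{ distinct}}\ \prod_{j=1}^l\phi_j(v_{t_j}).$$
Then $\mathcal L(g)=\sum_{l\ge0}J_l(g,\dots,g)$. Terms involving different sets of observations are orthogonal, so
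$$\|J_l(\phi_1,\dots,\phi_l)\|_2^2\le\frac{n^l}{l!}\prod_j\|\phi_j\|_2^2.\tag{S10}$$

Let $1\le l\le M$, let each $\phi_j$ be an $i_j$-atom, and write $\Phi=J_l(\phi_1,\dots,\phi_l)$. We bound $[\Phi]_{\mathcal N}$ in two ways.

First, leave $\Phi$ unmatched by taking $\lambda=0$. Since $n\|\phi_j\|_2^2\le nu_{i_j}=MR^{-2}2^{-i_j}$, inequality (S10) gives
$$[\Phi]_{\mathcal N}\le\sqrt P\prod_{j=1}^l\frac{eM}{lR}\,2^{-i_j/2}.\tag{S11}$$

Second, match $\Phi$ by biases. Every $g\in\mathcal K$ has $n\|g\|_2^2\le\kappa^2\varrho^2M$. For $|t|\le1$, the terms of $\mathcal L(tg)$ of order above $M$ therefore have total norm at most
$$\sum_{r>M}(\kappa\varrho\sqrt e)^r\le P^{-1/2}.$$
Since $tg\in\mathcal K$, integrating $\mathcal L(tg)$ against $\lambda_l$ yields $[J_l(g,\dots,g)]_{\mathcal N}\le2(eM/l)^l$.

Put $\psi_j=\kappa u_{i_j}^\beta\phi_j$. For independent random signs $\xi_j$, the function $g_\xi=l^{-1}\sum_j\xi_j\psi_j$ lies in $\mathcal K$. The polarization identity reads
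$$J_l(\psi_1,\dots,\psi_l)=\frac{l^l}{l!}\,\mathbb E\{\xi_1\cdots\xi_l\,J_l(g_\xi,\dots,g_\xi)\}.$$
It follows that
$$[\Phi]_{\mathcal N}\le2\prod_{j=1}^l\frac{e^2M}{\kappa lh^\beta}\,2^{\beta i_j}.\tag{S12}$$

Take the geometric mean of (S11) and (S12), with weights $2\theta$ and $1-2\theta$:
$$[\Phi]_{\mathcal N}\le P^\theta\prod_{j=1}^l\frac{CM\varrho^{2\theta}}{lh^\beta}\,2^{-i_j(1+2\beta)(\theta-\tau)}.\tag{S13}$$

We now decompose $H_m(a)$ into such products. By (S7), $1+g_{a,z}^{[i]}=e^{-zA(u_i)}$ on $(0,u_i]$, and $g_{a,z}^{[0]}=0$. The difference $g_{a,z}^{[i+1]}-g_{a,z}^{[i]}$ has zero integral, vanishes on $(u_i,1)$ and is constant on $(0,u_{i+1}]$.

For $i<I$, we have $|A(u_i)|\le I$, and $|A(u)-A(u_i)|\le1$ on $[u_{i+1},u_i]$. So the difference is bounded by $C|z|$ for complex $|z|\le1/I$. By Cauchy's estimate, its coefficient of $z^r$ equals $CI^{r-1}\phi_{i,r}$, for some $i$-atom $\phi_{i,r}$. Therefore
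$$H_m(a)=\sum_{l=1}^m\ \sum_{\substack{r_1+\dots+r_l=m\\ r_j\ge1}}\ \sum_{i_1,\dots,i_l<I}C^lI^{m-l}J_l(\phi_{i_1,r_1},\dots,\phi_{i_l,r_l}).$$

There are fewer than $2^m$ compositions of $m$. By (S8), $I\le1/R\le\varrho^{2\theta}h^{-\beta}$. Summing (S13) thus gives
$$[H_m(a)]_{\mathcal N}\le P^\theta(2\varrho^{2\theta}h^{-\beta})^m\max_{1\le l\le m}(CS_\theta M/l)^l .$$
For $C\ge e$, the maximum is attained at $l=m$. This proves (b). ∎

### B.3 Lower bounds

Write $\pi(a,z)=(\delta_{g_{a,z}}+\delta_{g_{a,-z}})/2$, and let $\zeta\le\kappa/3$ be a small positive constant.

In the first two cases below, we take
$$M=\lceil\log P\rceil,\qquad h=(M/n)^{1/(1+2\beta)}.$$
Then $h\ge u_*$, $\varrho=1$ and $RI\le C\Lambda e_n\to0$, so (S8) holds. We use the priors $\pi_0=\delta_0$ and $\pi_1=\eta\pi(a_1,\varepsilon)+(1-\eta)\delta_0$, with $\varepsilon\le\kappa h^\beta$. Odd degrees cancel. By Lemmas S2, S3 and S4(a), it suffices to show that
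$$\sum_{2\le m\le M,\ m\text{ even}}\eta\varepsilon^m[H_m(a_1)]_{\mathcal N}\le10^{-3}.\tag{S14}$$

**Part (i) of both theorems.** Take $D=1$, $P=p$, $\mathcal N=\mathcal K$ and $\varepsilon=\zeta h^\beta\ge\zeta e_n$. Fix $\theta\in(\tau,1/2)$ with $\theta\le\tau+\iota/2$. By Lemma S4(b), the sum in (S14) is at most
$$20p^{-\iota/2}\sum_{m\ge1}\frac{(C\zeta M)^m}{m!}\le20p^{-\iota/2}(p^{2C\zeta}-1).$$
This tends to zero as $\zeta\to0$, uniformly in $p$. Hence $\varepsilon^*\ge\varepsilon^\circ\ge ce_n$.

**The general bounds.** Take $D=\min(s,\lfloor p/d\rfloor)$. Then
$$\lfloor d\rfloor\le P\le\max(2d,p/s),\qquad\eta P^\tau\le40\max(sd^\tau/p,1).\tag{S15}$$
Lemma S4(b), with $\theta=\tau$, gives
$$\eta\varepsilon^m[H_m(a_1)]_{\mathcal N}\le\max(sd^\tau/p,1)\,(C\Lambda^2n^\tau\varepsilon)^m.\tag{S16}$$

For $m\ge2$, the right side is at most $(C\Lambda^2\varepsilon/r^\circ)^m$. So (S14) holds with $\mathcal N=\mathcal K$ and $\varepsilon=\zeta\Lambda^{-2}r^\circ$. This proves the general lower bound of Theorem 1.

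For Theorem 2, take $\mathcal N=\mathcal N_*$. Note that $r^*\le\lim_mr_m=n^{-\tau}$.

- If $d\le n^{m\nu}$, then $r_m=(sd^\tau/p)^{-1/m}n^{-\tau}$. The right side of (S16) is then at most $(C\Lambda^2\varepsilon/r^*)^m$.
- If $d>n^{m\nu}$, then $r_m=(p/s)^{1/m}n^{-\nu}$. Lemma S4(c) bounds the $m$-th term of (S14) by $(C\Lambda\varepsilon/r_m)^m$.

Thus (S14) holds for $\varepsilon=\zeta\Lambda^{-2}r^*$.

**The bound $cn^{-\nu}$ and Theorem 2(iii).** Take $h=u_*$. Let the coordinates be independent, with $\lfloor p/2\rfloor$ margins equal to $g_{a_1,z_*}$ and the others equal to $g_{a_1,-z_*}$. This law lies in $\mathcal P_1(z_*)$. By Lemma S2(c), every test of level $\alpha$ on $\mathcal P_0^*$ has power at most $\alpha+5\kappa$ against it. Hence $\varepsilon^*\ge\kappa n^{-\nu}$.

**Part (ii) of both theorems.** Since $2\nu<4\beta$ and $\iota$ may be decreased, it suffices to prove Theorem 1(ii). Take $D$ as in (S15), so that now $P\asymp d$. Put
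$$h'=(n\sqrt P)^{-1/(1+2\beta)},\qquad h=\eta^{-1/(2\beta)}h',\qquad\varepsilon=\zeta h^\beta,\qquad\varepsilon'=\sqrt{8\eta}\,\varepsilon=\sqrt8\,\zeta h'^\beta .$$
Then
$$nh^{1+2\beta}=(\eta P^\tau)^{-1/(2\tau)}\le CP^{-\iota}.$$
In particular, $h\to0$.

Choose a constant integer $M\ge\max(4,1/\iota)$ so large that $\varrho^2=nh^{1+2\beta}/M\le P^{-\iota}$. The condition $d\le n^{4\beta-\iota}$ gives $nh'\ge cn^{\iota/(2+4\beta)}$ and $I\le C\log n$. Hence (S8) holds.

Consider the patterns
$$a_3=\mathcal I_{(h',h]},\qquad a_4=\mathcal I_{(0,h']},\qquad a_2=a_4-a_3,$$
and note that $a_1=a_4+a_3$. Take $\mathcal N=\mathcal K\cup\{g_{a_3,\pm\varepsilon'}\}$ and
$$\pi_0=\tfrac14\pi(a_3,\varepsilon')+\tfrac34\delta_0,\qquad\pi_1=\eta\,\pi(a_1,\varepsilon)+\tfrac18\pi(a_2,\varepsilon')+(\tfrac78-\eta)\delta_0 .$$
By Lemma S2, all these margins satisfy (A), and those in $\mathcal N$ have index one.

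Expand $\int\mathcal L\,d(\pi_1-\pi_0)$ by Lemma S4(a). The remainder has seminorm at most $10^{-3}$. By the parallelogram identity, the term of degree two is
$$\eta\varepsilon^2\{H_2(a_1)+H_2(a_2)-2H_2(a_3)\}=2\eta\varepsilon^2H_2(a_4).$$
For $a_4$, the bound (S7) holds with $h'$ in place of $h$. Cauchy's estimate at radius $(nh')^{-1/2}$ gives $\|H_2(a_4)\|_2\le Cnh'$. The seminorm of this term is therefore at most
$$C\zeta^2\sqrt P\,nh'^{1+2\beta}=C\zeta^2.$$

For even degrees $4\le m\le M$, the coefficients of $H_m(a_1)$, $H_m(a_2)$ and $H_m(a_3)$ are at most $C\eta\varepsilon^m$ in absolute value. Fix $\theta\in(\tau,1/2)$ with $\theta-\tau\le2\tau\iota$. Since $\eta P^\tau\varrho^{4\tau}\le1$, Lemma S4(b) bounds the total seminorm of these terms by
$$C\zeta^4\eta P^\theta\varrho^{8\tau}\le C\zeta^4P^{\theta-\tau-2\tau\iota}\le C\zeta^4 .$$

For small $\zeta$, Lemma S3 now gives
$$\varepsilon^\circ\ge\zeta\eta^{-1/2}(n\sqrt P)^{-\tau}\ge c(p/s)^{1/2}(n\sqrt d)^{-\tau}.$$
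This completes the proofs of Theorems 1 and 2. ∎
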